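\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\vin}{v_{\mathit{in}}}

\title{A Short Proof of the Complexity of Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal coverage problem asks whether a tester can force a finite, fully
observable system to meet a given number of coverage goals. Chatterjee,
de~Alfaro and Majumdar showed that it is NP-complete for deterministic systems,
PSPACE-complete for non-deterministic systems, and coNP-complete for
non-deterministic systems that the tester can always re-initialize. We give a
short proof of all three results. The two upper bounds for non-deterministic
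systems come from one lemma about the states from which the tester fails when
some goals are granted in advance. The two matching lower bounds come from one
game, whose layers are the variables and clauses of a formula. All lower bounds
hold when the goals partition the state space.
\end{abstract}

\section{Introduction}

A test of a reactive system is commonly judged by how many coverage goals it
meets. When the system is non-deterministic, the coverage that can be
guaranteed is the value of a game on a graph: the tester supplies inputs, the
system resolves its own choices, and the tester scores one point for each
distinct proposition seen. Chatterjee, de~Alfaro and Majumdar~\cite{CdAM}
classified the problem of deciding whether a score of $m$ can be guaranteed on
a finite, explicitly given graph. It is NP-complete if the tester makes every
move, PSPACE-complete for games, and coNP-complete for games in which the tester
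can always force a return to the initial vertex. We reprove this classification
in Theorems~\ref{thm:graphs}--\ref{thm:recurrent}. The only outside results we
use are the hardness of SAT, QBF and Hamiltonian path.

For the upper bounds on games, we credit the tester with a set $P$ of
propositions and look at the vertices from which she still fails. They form a
trap, and this trap is determined by the traps for larger credits. That gives a
polynomial-space recursion. If $P$ is maximal among the credits for which the
trap is non-empty, then the trap carries no proposition outside $P$. That gives
the coNP certificate. For the lower bounds on games, we write a formula as a
cyclic list of sets of literals and let the players pick one literal from each
set. Quantified formulas give PSPACE-hardness, and existential formulas give
coNP-hardness.

The simplest earlier treatment of unrestricted games that we know is that of
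Fijalkow and Horn~\cite{FH}, for the case where all propositions must be seen.
It is presented again and extended by Bose et al.~\cite{Bose}. For membership in
PSPACE, these papers and~\cite{CdAM} first bound the duration of a winning
strategy, and then search the game tree or invoke alternating machines. Our
recursion needs neither step. For membership in coNP, the proof in~\cite{CdAM}
builds a greedy strategy out of reachability strategies, passes to the region in
which it gets stuck, and extracts an end component of a Markov decision process.
Here the choice of a maximal set replaces that whole argument. For hardness,
\cite{CdAM,FH,Bose} use clauses as propositions, and coNP-hardness needs a
further source problem: vertex cover in~\cite{CdAM}, and MIN-2-SAT for games
with only system moves in~\cite{Bose}. Using literals as propositions gives both
game bounds at once, and puts exactly one proposition on each vertex without any
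subdivision.

Several ingredients are borrowed. Traps are standard~\cite{Zielonka}, and the
end components used as certificates in~\cite{CdAM} are strongly connected traps.
Keeping track of the propositions already seen is the product construction
of~\cite{CdAM,FH}, and Cohen~\cite{Cohen} uses a reachability computation to
decide whether coverage can still be increased. Making the system pick an
assignment and then revisit a true literal in a clause is an idea of Wang, Wu,
Schewe and Huang~\cite{Wang}, who use it to reduce SAT to node coverage, with or
without restarts. Our game is a layered, quantified variant of theirs.
From~\cite{CdAM} we also take the path-shortening argument for graphs, the use of
Hamiltonian paths (there for bounded time), and the way a hard instance is made
strongly connected.

\section{Definitions}

The model is that of~\cite{CdAM}.

\begin{definition}[Labeled game graphs and labeled graphs]
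A \emph{labeled game graph} $\G$ has a finite directed graph $(V,E)$ in which
every vertex has a successor, a partition $(V_1,V_2)$ of $V$, an initial vertex
$\vin$, a finite set $\AP$ of propositions, and a labeling
$\lab\colon V\to 2^{\AP}$. It is a \emph{labeled graph} if $V_2=\emptyset$.
\end{definition}

\paragraph{Plays and strategies.}
A \emph{play} is an infinite path. At a vertex of $V_i$, player~$i$ selects the
next vertex, and a \emph{strategy} makes this selection as a function of the
path so far. Player~1 (she) is the tester and player~2 (he) is the system. For a
play or a set of vertices $S$, we write $\lab(S)$ for the union of the labels of
its vertices.

\paragraph{Controllable recurrence.}
We call $\G$ \emph{controllably recurrent} if player~1 can force a visit to
$\vin$ from every vertex that is reachable from $\vin$ in $(V,E)$.

\paragraph{The maximal coverage problem.}
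The input is $\G$ and an integer $0\le m\le|\AP|$. The question is whether
player~1 has a strategy under which every play $\omega$ from $\vin$ satisfies
$|\lab(\omega)|\ge m$.

\paragraph{Traps.}
A set $U\subseteq V$ is a \emph{trap} if every vertex of $U\cap V_1$ has all its
successors in $U$, and every vertex of $U\cap V_2$ has some successor in $U$.
From a vertex of a trap, player~2 can keep the play in the trap forever. The
largest trap inside a set $Y$ is found in polynomial time: starting from $Y$,
delete vertices that violate the condition until none does. Indeed, what remains
is a trap, and no vertex of a trap contained in $Y$ is ever deleted.

\paragraph{Hard problems.}
We use the following facts~\cite{GJ}. Truth of prenex quantified Boolean
formulas with a matrix in conjunctive normal form is PSPACE-complete, and it is
NP-complete when all quantifiers are existential. Deciding whether a directed
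graph has a Hamiltonian path from a given vertex is NP-complete.

\section{The Complexity of Maximal Coverage}

We treat graphs in Section~\ref{sec:graphs} and game graphs in
Section~\ref{sec:games}.

\subsection{Graphs}\label{sec:graphs}

\begin{theorem}\label{thm:graphs}
Maximal coverage is NP-complete for labeled graphs. It is NP-hard even if every
vertex carries exactly one proposition.
\end{theorem}

\begin{proof}
\emph{In NP.} Suppose a play sees $m$ distinct propositions. Mark its start and
one occurrence of each of them, and join consecutive marks by shortest paths.
The resulting finite path has at most $m|V|$ edges and still sees the $m$
propositions. Every finite path extends to a play, so such a path is a
certificate.

\emph{NP-hardness.} Let $H$ be a directed graph with $m$ vertices, one of which
is $s$. Take the vertices $(u,i)$, for $u$ in $H$ and $1\le i\le m$, and label
$(u,i)$ with the proposition $u$. Put a self-loop at every vertex, and an edge
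from $(u,i)$ to $(u',i+1)$ whenever $i<m$ and $(u,u')$ is an edge of $H$. Once
self-loops are ignored, the plays from $(s,1)$ are the walks in $H$ that start
at $s$ and have at most $m$ vertices. Such a walk sees $m$ propositions exactly
when it is a Hamiltonian path.
\end{proof}

In a controllably recurrent labeled graph, a single play can visit all reachable
vertices, so there the problem is solved in polynomial time by counting their
propositions.

\subsection{Game graphs}\label{sec:games}

Fix $\G$ and $m$. For $P\subseteq\AP$, say that player~1 \emph{wins from $v$
with credit $P$} if she has a strategy under which every play $\omega$ from $v$
satisfies $|P\cup\lab(\omega)|\ge m$. Let $X_P$ be the set of vertices from
which she does \emph{not} win with credit $P$. The answer to the coverage
problem is ``No'' exactly when $\vin\in X_\emptyset$. Clearly $X_P=\emptyset$ if
$|P|\ge m$. Since every play from $v$ sees $\lab(v)$, we also have
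\begin{equation}\label{eq:credit}
v\in X_P \iff v\in X_{P\cup\lab(v)}.
\end{equation}

\begin{lemma}\label{lem:trap}
If $|P|<m$, then $X_P$ is the largest trap contained in
$Y_P=X_P\cup\{v\mid \lab(v)\subseteq P\}$.
\end{lemma}

\begin{proof}
Suppose that $v\in V_1$ has a successor outside $X_P$, or that $v\in V_2$ has
all its successors outside $X_P$. Then player~1 can make the first move from $v$
end outside $X_P$ and win from there, so $v\notin X_P$. Hence $X_P$ is a trap.

Now let $U\subseteq Y_P$ be a trap, let $v\in U$, and fix any strategy of
player~1. Starting at $v$, player~2 keeps the play in $U$ until it meets $X_P$.
The vertices before that moment carry only propositions of $P$. If the play
never meets $X_P$, player~1 therefore fails, as $|P|<m$. If it meets $X_P$ at
$u$, then by the definition of $X_P$ the rest of her strategy admits a play
$\omega$ from $u$ with $|P\cup\lab(\omega)|<m$, and the earlier vertices add
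nothing to this set. Thus $v\in X_P$.
\end{proof}

\begin{theorem}\label{thm:games}
Maximal coverage is PSPACE-complete for labeled game graphs. It is PSPACE-hard
even if every vertex carries exactly one proposition and the underlying graph is
strongly connected.
\end{theorem}

\begin{proof}
\emph{In PSPACE.} We compute $X_P$ recursively, starting with $P=\emptyset$. If
$|P|\ge m$, return the empty set. Otherwise determine $Y_P$ one vertex at a
time. A vertex $v$ with $\lab(v)\subseteq P$ is in $Y_P$. By~\eqref{eq:credit},
any other vertex $v$ is in $Y_P$ exactly when $v\in X_{P\cup\lab(v)}$, which a
recursive call decides. Return the largest trap in $Y_P$, which is $X_P$ by
Lemma~\ref{lem:trap}. The credit grows strictly with each nested call, so at
most $m+1$ calls are active at once, and each stores $O(|V|+|\AP|)$ bits.

\emph{PSPACE-hardness.} Let
$\Phi=Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_k)$, where $n\ge1$ and each
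clause $C_j$ is a non-empty set of literals. Put $r=n+k$ and form the list
\[
S_0,\dots,S_r \;=\; \{*\},\ \{x_1,\neg x_1\},\ \dots,\ \{x_n,\neg x_n\},\
C_1,\ \dots,\ C_k .
\]
Layer $i$ of the game $\G_\Phi$ has one vertex $(i,a)$ for each $a\in S_i$, and
this vertex is labeled $a$. Every vertex has an edge to every vertex of the next
layer, where layer $0$ follows layer $r$. Layer $i-1$ belongs to player~1 if
$i\le n$ and $Q_i=\forall$. All other layers belong to player~2. The initial
vertex is $(0,*)$, and $m=n+2$.

Call the first $r$ moves the \emph{first lap}. Its first $n$ moves choose a
truth assignment in the order of the quantifiers, with player~1 setting the
universal variables and player~2 the existential ones. At that point exactly
$n+1$ propositions have been seen, namely $*$ and the true literals. Player~2
then picks a literal from each clause. He can avoid a new proposition exactly
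when every clause contains a true literal. Consequently:
\begin{itemize}
\item[(a)] if $\Phi$ is false, player~1 can force at least $n+2$ propositions in
the first lap;
\item[(b)] if $\Phi$ is true, player~2 can hold the first lap to $n+1$
propositions.
\end{itemize}
Add a self-loop to each vertex of layer $r$, so that in case~(b) player~2 can
stay there forever. The graph is strongly connected, and the answer is ``Yes''
exactly when $\Phi$ is false. As PSPACE is closed under complement, hardness
follows.
\end{proof}

\paragraph{Controllably recurrent games.}
The certificate for the last upper bound comes from the next lemma, which holds
in every labeled game graph.

\begin{lemma}\label{lem:max}
If $X_\emptyset\ne\emptyset$, then some non-empty trap $U$ satisfies
$|\lab(U)|<m$.
\end{lemma}

\begin{proof}
Choose $P$ maximal under inclusion such that $X_P\ne\emptyset$. Then $|P|<m$,
and $X_P$ is a trap by Lemma~\ref{lem:trap}. If $v\in X_P$, then
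$X_{P\cup\lab(v)}\ne\emptyset$ by~\eqref{eq:credit}, so $\lab(v)\subseteq P$ by
maximality. Take $U=X_P$.
\end{proof}

\begin{theorem}\label{thm:recurrent}
Maximal coverage is coNP-complete for controllably recurrent labeled game
graphs. It is coNP-hard even if every vertex carries exactly one proposition and
belongs to player~2.
\end{theorem}

\begin{proof}
\emph{In coNP.} Discard the vertices that are not reachable from $\vin$. Now
every non-empty trap contains $\vin$, since otherwise player~2 could prevent the
return to $\vin$ by staying in it. So if the answer is ``No'',
Lemma~\ref{lem:max} gives a trap $U$ with $\vin\in U$ and $|\lab(U)|<m$.
Conversely, given such a trap, player~2 keeps the play in it and the answer is
``No''. These conditions on $U$ can be checked in polynomial time.

\emph{coNP-hardness.} Take $\G_\Phi$, without the self-loops, for a formula
$\Phi$ whose quantifiers are all existential. Every play returns to $\vin$ every
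$r+1$ moves, so the game is controllably recurrent. All vertices belong to
player~2, so in case~(b) he can repeat his first lap forever. Together with~(a),
this shows that the answer is ``Yes'' exactly when the matrix of $\Phi$ is
unsatisfiable.
\end{proof}

\section{Coverage in Bounded Time}

In the bounded-time variant, the input also contains a number $t$, and the $m$
propositions must be seen within $t$ moves. For controllably recurrent games,
the April 2008 version of~\cite{CdAM} proves NP-hardness, coNP-hardness and
membership in PSPACE, and leaves the exact complexity open. The game $\G_\Phi$
gives the matching lower bound. We have not compared the later published
versions on this point, and claim no priority for it.

\begin{corollary}
Coverage in bounded time is PSPACE-hard for controllably recurrent labeled game
graphs.
\end{corollary}

\begin{proof}
Without the self-loops, $\G_\Phi$ is controllably recurrent for every $\Phi$.
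By (a) and~(b), the answer for $t=r$ and $m=n+2$ is ``Yes'' exactly when $\Phi$
is false.
\end{proof}

\section{Extensions}

\paragraph{Systems with inputs.}
The classification can also be phrased for finite systems with labeled states
and an input alphabet. In each round the tester sees the state and chooses an
input, and the system chooses one of the transitions for that input, of which
there is at least one. As in~\cite{CdAM}, this is a game graph with player-1
vertices $q$ and player-2 vertices $(q,\sigma)$, both labeled like the state
$q$. If the system is deterministic, player~2 has no choices and the game is a
labeled graph. If the system has a reset input, which always leads to the
initial state, the game is controllably recurrent. So the three upper bounds
carry over.

Conversely, a game graph becomes a system whose states and inputs are both the
elements of $V$. At $v\in V_1$, input $u$ leads to $u$ if $(v,u)\in E$, and to a
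fixed successor of $v$ otherwise. At $v\in V_2$, every input may lead to every
successor. Both sides have the same options as before, and a labeled graph
yields a deterministic system. Adding a reset input to the instances of
Theorem~\ref{thm:recurrent} does not change their answers: in case~(a) the
tester need not use it, and in case~(b) the system still picks the same vertex
of each layer every time. So the three lower bounds carry over as well.

\end{document}
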